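\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Bounds for Locality-Sensitive Binary Codes\\ from Bilinear Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-sensitive hashing replaces data points by binary strings whose Hamming distances reflect similarity. For matrix data, two small random projections can take the place of a large one. Kim and Choi bounded the expected Hamming distance of such a code under assumptions on the norm and spectrum of the data. We ask two questions: (1) how does the Hamming distance behave for an arbitrary pair of matrices; (2) how many bits does a whole database need? For the first, we give assumption-free bounds on the expectation that are attained and differ by a factor of at most three. We also determine the failure exponent of the entire code up to constants, whenever the distance or the rank of the difference is bounded. For the second, suppose that the differences of $N\ge\eps^{-3}$ matrices have stable rank at least $r\ge C/\eps$. Then
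\[
\Theta\Big(\frac{\log N}{\eps^2}+\frac{\log^2N}{\eps^4r^2}+\frac{\log^2N}{\eps r}\Big)
\]
bits are sufficient for accuracy $\eps$, and necessary in high dimension. The lower bound holds for every distribution of the two projection matrices.
\end{abstract}

\section{Introduction}

Similarity search in a large database becomes cheap once every item is stored as a short binary string. Locality-sensitive hashing (LSH) produces such strings without looking at the data, usually by quantizing random projections \cite{Cha,RL}. With high-dimensional descriptors and long codes, however, the projection matrix is itself expensive to store and apply.

When a descriptor is a matrix $X$, one can quantize the bilinear projection $W^\top XV$ instead \cite{Gong}. Kim and Choi \cite{KC} combined this idea with the shift-invariant kernel code of Raginsky and Lazebnik (LSH-SIK) \cite{RL}, and called the result BLSH-SIK. Their main theorem bounds its expected Hamming distance. It applies to data of small norm with a well-spread spectrum, and the ratio of its two bounds diverges for near neighbors. Moreover, the bits of a bilinear code are dependent, so the expectation alone does not tell us how accurate the code is.

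In this paper we answer two questions:
\begin{itemize}
\item Where does the Hamming distance between two bilinear codes lie, and with what probability?
\item When can a bilinear code be as short as a code with independent bits?
\end{itemize}
Theorem~\ref{thm:mean} replaces the bounds of \cite{KC} by sharp ones that hold for every pair. Theorems~\ref{thm:near} and~\ref{thm:far} control the Hamming distance itself, with matching lower bounds. Theorem~\ref{thm:length} gives the optimal code length over all choices of $W$ and $V$. It shows that the length $O(\eps^{-2}\log N)$ of LSH-SIK is attainable exactly when the stable rank is at least of order $\eps^{-1}\sqrt{\log N}+\eps\log N$.

\section{Related Work}

In this section we recall the two codes and the closest results on dependent random features. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript marks dependence on a parameter. The symbols $g,g',g''$ denote independent standard Gaussian variables or vectors, and $\|\cdot\|$ is the Euclidean or operator norm.

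\subsection{LSH: Shift-Invariant Kernels}

LSH-SIK maps a projected value $x$ to the bit $\mathcal I[\cos(x+b)+t\ge0]$, where $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$. By \cite{RL}, two values that differ by $x$ receive different bits with probability
\begin{equation}\label{eq:f}
f(x)=\frac2\pi\Big|\sin\frac x2\Big|=\sum_{\ell\ge1}a_\ell(1-\cos\ell x),\qquad a_\ell=\frac{8}{\pi^2(4\ell^2-1)}.
\end{equation}
Put $\mu_\infty=\sum_\ell a_\ell=4/\pi^2$. With a Gaussian linear projection, two points at distance $\sigma$ have expected normalized Hamming distance
\[
\psi(\sigma)=\E f(\sigma g)=\sum_{\ell\ge1}a_\ell\big(1-e^{-\ell^2\sigma^2/2}\big).
\]
This function is strictly increasing and $1$-Lipschitz, and $c\min(\sigma,1)\le\psi(\sigma)\le\min(\sigma,1)$. Since the bits are independent, $O(\eps^{-2}\log N)$ of them reproduce $\psi$ within $\eps$ on $N$ points \cite{RL}.

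\subsection{Hashing with Bilinear Projections}

Let $X\in\mathbb R^{d_w\times d_v}$, and let $W=(w_1,\dots,w_m)$ and $V=(v_1,\dots,v_n)$ have independent standard Gaussian columns. BLSH-SIK consists of the $k=mn$ bits
\begin{equation}\label{eq:H}
H(X)_{ij}=\mathcal I\big[\cos(w_i^\top Xv_j+b_{ij})+t_{ij}\ge0\big],
\end{equation}
with independent $b_{ij},t_{ij}$ as above. After transposing if necessary, we assume $m\ge n$. Let $D=D(X,Y)$ be the fraction of positions where $H(X)$ and $H(Y)$ differ, and let $\mu=\E D$. Write $Z=X-Y$ and $\sigma=\|Z\|_F$, and let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $Z$. Kim and Choi showed that
\begin{equation}\label{eq:mu}
\mu=\sum_{\ell\ge1}a_\ell\big(1-\kappa_b(\ell Z)\big),\qquad
\kappa_b(Z)=\E\cos(w^\top Zv)=\prod_l(1+s_l^2)^{-1/2}.
\end{equation}
We state their main theorem together with the hypotheses of the lemma on which it rests.

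\begin{theorem}[\cite{KC}]\label{thm:KC}
Suppose $\|X\|_F,\|Y\|_F\le0.8$ and $s_1^2\le0.28\sum_{l\ge2}s_l^2$. With $\zeta=e^{-\sigma^2/2}$,
\[
\mu_\infty(1-\zeta^{0.79})\le\mu\le\min\Big\{\tfrac12\sqrt{1-\zeta},\ \mu_\infty\big(1-\tfrac23\zeta\big)\Big\}.
\]
\end{theorem}

They also bounded the covariance of two bits, and proposed generating a longer code and keeping a random subset of its positions.

\subsection{Concentration of Dependent Features}

Hoeffding's argument for two-sample $U$-statistics \cite{Hoe} gives $\Pp(|D-\mu|\ge\eps)\le2e^{-2\eps^2n}$, which leads to codes of length $\eps^{-4}\log^2N$. We know of no sharper published exponential bound for \eqref{eq:H}. Concentration for the unquantized projection $W^\top ZV$ was studied in \cite{EBM}. Delogne and Jacques \cite{DJ} treat binary and periodic features of rank-one projections, with an independent pair $(w,v)$ for each feature.

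Our proofs borrow several ideas. Mahabadi, Silwal and Wagner \cite{MSW} used the Brascamp--Lieb inequality to obtain scale-free concentration for Fastfood features, and we use it for the same purpose. We iterate a Gaussian gradient inequality in the manner of Adamczak and Wolff \cite{AW}, and we count integer vectors in a subspace by Odlyzko's argument \cite{Odl}. A competition between exponents like our $k$ and $\sqrt{rk}$ appears for edge counts of random geometric graphs \cite{DLW}.

\section{Analysis of Bilinear Random Projections}

In this section we present our results. For $Z\ne0$ define
\[
\lambda_l=\frac{s_l^2}{\sigma^2},\qquad r=\frac1{\lambda_1},\qquad \rho=\frac1{\sum_l\lambda_l^2}.
\]
Thus $r$ is the stable rank of $Z$, and $1\le r\le\rho\le\min\{r^2,\rank Z\}$. We treat the expectation first, then the deviations from it, and finally the code length. The longer proofs are in the appendices.

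\subsection{Random Fourier Features}

We need two extensions of the formula for $\kappa_b$. The first bounds every joint Fourier coefficient of the $k$ projected values.

\begin{lemma}\label{lem:rank}
For every integer matrix $M\in\mathbb Z^{m\times n}$,
\[
0<\E\exp\big(\ii\langle M,W^\top ZV\rangle\big)\le\kappa_b(Z)^{\rank M}.
\]
\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_q$ be the nonzero singular values of $M$. By rotation invariance, $\langle M,W^\top ZV\rangle$ has the law of $\sum_{l,j}s_l\gamma_jg_{lj}g'_{lj}$. The expectation is therefore $\prod_{l,j}(1+s_l^2\gamma_j^2)^{-1/2}$. By the Cauchy--Binet formula, $\prod_j\gamma_j^2$ is the sum of the squared $q\times q$ minors of $M$, so it is at least $1$. Since $x\mapsto\log(1+s^2e^x)$ is convex and increasing, $\prod_j(1+s^2\gamma_j^2)\ge(1+s^2)^q$.
\end{proof}

The second shows that shifting the projection vectors can only lower the kernel.

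\begin{lemma}\label{lem:shift}
Shift the means of $w$ and $v$ by $x$ and $y$ along the leading left and right singular vectors of $Z$. Then $\E\cos(w^\top Zv)=(1-\Gamma)\kappa_b(Z)$ with $\Gamma\ge0$. If $s_1\le T$ and $s_1|xy|\le1$, then
\[
\Gamma\ge c_T\min\{1,\ s_1^2(x^2+y^2+x^2y^2)\}.
\]
\end{lemma}

\begin{proof}
Integrating over $g'$ and then over $g$ gives
\[
\E e^{\ii s_1(g+x)(g'+y)}=\frac{e^{-A+\ii B}}{\sqrt{1+s_1^2}},\qquad
A=\frac{s_1^2(x^2+y^2)}{2(1+s_1^2)},\quad B=\frac{s_1xy}{1+s_1^2}.
\]
The other singular directions contribute the same real factors as in \eqref{eq:mu}. Hence $\Gamma=1-e^{-A}\cos B\ge0$. For $|B|\le1$ this is at least $\max\{1-e^{-A},1-\cos B\}$.
\end{proof}

\subsection{Bounds on Expected Hamming Distance}

For real $R\ge1$ define
\[
\kappa_R(x)=(1+x^2/R)^{-R/2},\qquad \psi_R(\sigma)=\sum_{\ell\ge1}a_\ell\big(1-\kappa_R(\ell\sigma)\big).
\]

\begin{theorem}\label{thm:mean}
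For all $X\ne Y$,
\[
\frac{\rho}{\rho+2}\,\psi(\sigma)\le\psi_\rho(\sigma)\le\mu\le\psi_{\rank Z}(\sigma)<\psi(\sigma).
\]
The two inequalities adjacent to $\mu$ are equalities when the nonzero singular values of $Z$ are equal.
\end{theorem}

\begin{proof}
We compare the series term by term, with $x=\ell^2\sigma^2$ and $R=\rank Z$. The equality case is immediate from \eqref{eq:mu}.

\emph{Upper bound:} By concavity, $\sum_l\log(1+x\lambda_l)\le R\log(1+x/R)<x$.

\emph{Lower bound:} The function $\lambda^{-1}\log(1+x\lambda)=\int_0^x(1+y\lambda)^{-1}dy$ is convex in $\lambda$. Jensen's inequality with weights $\lambda_l$ gives $\sum_l\log(1+x\lambda_l)\ge\rho\log(1+x/\rho)$, so $\mu\ge\psi_\rho(\sigma)$. Finally,
\[
1-\Big(1+\frac x\rho\Big)^{-\rho/2}=\frac12\int_0^x\Big(1+\frac y\rho\Big)^{-\rho/2-1}dy
\ge\frac12\int_0^xe^{-\frac{\rho+2}{2\rho}y}dy\ge\frac{\rho}{\rho+2}\big(1-e^{-x/2}\big).\qedhere
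\]
\end{proof}

Both sides improve Theorem~\ref{thm:KC}. Its upper bound is at least $\psi(\sigma)$ by \cite{RL}. Its hypotheses imply $\sigma^2/\rho\le s_1^2\le0.56$, and $\log(1+y)\ge0.79y$ on $[0,0.56]$. Hence
\[
\psi_\rho(\sigma)>\mu_\infty(1-\kappa_\rho(\sigma))\ge\mu_\infty(1-\zeta^{0.79}).
\]
As $\sigma\to0$ the earlier bounds have orders $\sigma^2$ and $\sigma$, whereas ours always differ by a factor of at most $1+2/\rho\le3$. The earlier lower bound also fails without its hypotheses: for rank one and $\sigma=2$ we have $\mu_\infty-\mu\ge a_1/\sqrt5>\mu_\infty e^{-1.58}$.

\subsection{Bounds on Deviation}

We now turn from one bit to the whole code. Define
\[
I(\eps)=\min\big\{\eps^2\mu k,\ \ \eps^2\rho n,\ \ \eps rn,\ \ \sqrt{\eps rk}\big\}.
\]

\begin{theorem}\label{thm:near}
For all $X\neq Y$ and $u\ge1$, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{eq:dev}
|D-\mu|\le C\Big(\sqrt{\frac{\mu u}k}+\frac uk\Big)+C\mu\Big(\sqrt{\frac u{\rho n}}+\frac u{rn}+\frac{u^2}{rk}\Big).
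\end{equation}
In particular, $\Pp(|D-\mu|\ge\eps\mu)\le Ce^{-cI(\eps)}$ for $0<\eps\le1$.
Conversely, if $\sigma\le T$, $\eps\le c_T$ and $I(\eps)\ge1$, then
\[
\Pp(|D-\mu|\ge\eps\mu)\ge e^{-C_TI(\eps)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:near}. The error is relative, and the two bounds match for each individual pair, however close. The first term of $I$ is the exponent of $k$ independent bits. The next two come from fluctuations of the norms $\|Zv_j\|$. The last comes from the event that $W$ and $V$ both lean toward the leading singular vectors of $Z$.

For distant pairs a different effect appears. The projected values wrap many times around the circle, and this makes the bits nearly independent even when $Z$ has rank one. An unquantized projection has no such effect, since its relative error does not depend on $\sigma$. Write $\kappa=\kappa_b(Z)$.

\begin{lemma}\label{lem:mgf}
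For $|\theta|\le1$,
\[
\E e^{\theta k(D-\mu_\infty)}\le e^{\theta^2k}\big(1+\kappa e^{|\theta|m}\big)^n.
\]
\end{lemma}

\begin{proof}
Given $W,V$, the disagreements are independent with probabilities $p_{ij}=f(w_i^\top Zv_j)$, and $|p_{ij}-\mu_\infty|\le1/2$. Hoeffding's lemma and the inequality $e^y\le(1+y)e^{y^2}$ for $|y|\le1/2$ bound the left side by
\[
e^{\theta^2k}\,\E\prod_{i,j}\big(1+\theta(p_{ij}-\mu_\infty)\big).
\]
Put $\omega(0)=1$ and $\omega(\ell)=|\theta|a_{|\ell|}/2$ for $\ell\ne0$. Then $\omega\le1$ and $\sum_{\ell\in\mathbb Z}\omega(\ell)\le e^{|\theta|/2}$. Expand each factor in the absolutely convergent series \eqref{eq:f}. By Lemma~\ref{lem:rank}, the expected product is at most
\[
\sum_{M\in\mathbb Z^{m\times n}}\kappa^{\rank M}\prod_{i,j}\omega(M_{ij}).
\]
To list the matrices of rank $q$, first choose the positions of $q$ independent columns. The possible entries of these columns have total weight at most $e^{|\theta|mq/2}$. A vector in their span is determined by $q$ fixed coordinates, so each remaining column has total weight at most $e^{|\theta|q/2}$. Since $n\le m$, the matrices of rank $q$ have total weight at most $\binom nqe^{|\theta|mq}$. Summing over $q$ completes the proof.
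\end{proof}

The lemma leads to a bound of Bennett type, with exponent
\[
J(\eps)=\min\big\{\eps^2k,\ \ \eps n\log(1+\eps/\kappa)\big\}.
\]

\begin{theorem}\label{thm:far}
For all $X\ne Y$ and $\eps>0$ we have $\Pp(|D-\mu|\ge\eps)\le2e^{-cJ(\eps)}$.
Conversely, if $\sigma\ge1$, $\rank Z\le R$, $1/n\le\eps\le c$ and $J(\eps)\ge1$, then
\[
\Pp(|D-\mu|\ge\eps)\ge e^{-C_RJ(\eps)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:far}.

\subsection{Bounds on Code Length}

In this subsection $r$ is a positive integer. A set of matrices is \emph{$r$-spread} if the difference of any two distinct members has stable rank at least $r$. A code is \emph{$\eps$-accurate} on the set if
\[
\big|D(X,Y)-\psi(\|X-Y\|_F)\big|\le\eps\quad\text{for all members }X,Y.
\]
This is the guarantee that LSH-SIK provides.

\begin{theorem}\label{thm:length}
Let $0<\eps\le c$, $N\ge\eps^{-3}$, $L=\log N$, and
\[
K=\frac L{\eps^2}+\frac{L^2}{\eps^4r^2}+\frac{L^2}{\eps r}.
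\]
\begin{enumerate}
\item[(i)] If $r\ge C/\eps$ and $m=n\ge C\sqrt K$, then BLSH-SIK is $\eps$-accurate on any given $r$-spread set of at most $N$ matrices with probability at least $1-1/N$.
\item[(ii)] Let $d_w,d_v\ge C(r+L)/\eps^2$. In \eqref{eq:H}, allow any $m,n$ and any joint law of $(W,V)$ independent of $(b,t)$. Suppose that on each $r$-spread set of at most $N$ matrices the code is $\eps$-accurate with probability at least $1/2$. Then $r\ge c/\eps$ and $k\ge cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Theorem~\ref{thm:mean} gives $|\mu-\psi(\sigma)|\le2/r\le\eps/2$ for every pair. With $u=4L$, the right side of \eqref{eq:dev} is at most $\eps/2$, because $\mu\le1$ and $\rho\ge r$. The total failure probability is at most $CN^2e^{-4L}\le1/N$. Part (ii) is proved in Appendix~\ref{app:length}.
\end{proof}

Thus $O(L/\eps^2)$ bits suffice if and only if $r$ is at least of order $\sqrt L/\eps+\eps L$. In high dimension, orthogonal, sign or correlated projection matrices cannot lower this threshold.

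Part (i) also gives a guarantee for the subsampling heuristic of \cite{KC}. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, a random subset of $CL/\eps^2$ positions of an $\eps$-accurate code is $2\eps$-accurate with probability at least $1-1/N$. For $r\ge C/\eps$, it therefore suffices to enlarge each projection matrix by a factor of order $1+\sqrt L/(\eps r)+\sqrt{\eps L/r}$ before subsampling.

\section{Conclusions}

We have shown that: (1) the expected Hamming distance of BLSH-SIK is within a factor $1+2/\rho$ of that of LSH-SIK for every pair; (2) its failure exponent is $I$ at bounded distance and $J$ for distant pairs of bounded rank; (3) Gaussian matrices attain the optimal code length $K$ among all bilinear projections followed by the LSH-SIK quantizer. When the distance and the rank both grow, our two upper bounds on the failure probability still hold, but we have not matched them with a lower bound for each pair.

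\begin{thebibliography}{99}\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{Cha} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.
\bibitem{DLW} P. Deka, F. Luo and B. Wu. Rare event probabilities in random geometric graphs. arXiv:2510.09196, 2025.
\bibitem{DJ} R. Delogne and L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. \emph{TMLR}, 2026. arXiv:2608.04227.
\bibitem{EBM} A. Eftekhari, M. Babaie-Zadeh and H. Abrishami Moghaddam. Two-dimensional random projection. \emph{Signal Processing}, 91, 2011.
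\bibitem{Gong} Y. Gong, S. Kumar, H. Rowley and S. Lazebnik. Learning binary codes for high-dimensional data using bilinear projections. In \emph{CVPR}, 2013.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{KC} S. Kim and S. Choi. Bilinear random projections for locality-sensitive binary codes. In \emph{CVPR}, 2015. arXiv:1506.01092.
\bibitem{MSW} S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
\bibitem{Odl} A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47, 1988.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{RL} M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In \emph{NIPS}, 2009.
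\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Bounds on the Relative Deviation}\label{app:near}

We use the following known facts.
\begin{enumerate}
\item[(G1)] \emph{Gaussian concentration} \cite{Pis}. If $\Phi$ is $a$-Lipschitz, then $\E e^{\theta(\Phi(g)-\E\Phi)}\le e^{\theta^2a^2/2}$ and $\Var\Phi\le a^2$. If also $\Phi\ge0$, then $\Phi^2\le2(\E\Phi)^2+4a^2u$ with probability at least $1-e^{-u}$.
\item[(G2)] \emph{Maurey--Pisier} \cite{Pis}. For smooth Lipschitz $\Phi$, we have $\E e^{\Phi(g)-\E\Phi}\le\E\exp(\frac\pi2\langle\nabla\Phi(g),g'\rangle)$.
\item[(G3)] \emph{Brascamp--Lieb} \cite[Theorem 1(i)]{CDP}. If $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq p\diag(\Sigma)$, then $\E\prod_j\phi_j(\xi_j)\le\prod_j(\E\phi_j(\xi_j)^p)^{1/p}$ for nonnegative measurable $\phi_j$.
\item[(G4)] \emph{Gaussian matrices} \cite{Ver}. If $G$ is a $d\times q$ standard Gaussian matrix and $B$ is fixed, then $\E\|BG\|\le\|B\|_F+\|B\|\sqrt q$. With probability at least $1-2e^{-u}$, all singular values of $G$ are within $C(\sqrt q+\sqrt u)$ of $\sqrt d$.
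\end{enumerate}
We say that a variable $U$ has \emph{type $(\nu,\tau)$} if $\E e^{\theta(U-\E U)}\le e^{C\theta^2\nu^2}$ for $|\theta|\le c/\tau$. By Chernoff's method, the average of $q$ independent copies of $U$ is then within $C(\nu\sqrt{u/q}+\tau u/q)$ of $\E U$, with probability at least $1-2e^{-u}$.

\subsection{Upper bound in Theorem \ref{thm:near}}

Put $\alpha=1/\rho$ and $\beta=1/r$, so that $\alpha\le\beta\le\sqrt\alpha$. Let $s=\min(\sigma,1)$. By Theorem~\ref{thm:mean}, $cs\le\mu\le s$. The function $F(x)=f(\sigma x)/s$ is even. It is $1$-Lipschitz if $\sigma\le1$, and takes values in $[0,1]$ if $\sigma>1$. We call these the Lipschitz case and the bounded case.

By rotation invariance, assume $Z=\sigma\diag(\sqrt{\lambda_l})$. Set $A=\diag(\sqrt{\lambda_l})V$ and $\Sigma=A^\top A$. Then
\[
\E[D\mid W,V]=sS,\qquad S=\frac1k\sum_{i,j}F\big((A^\top w_i)_j\big).
\]
Given $V$, the vectors $A^\top w_i$ are independent with law $\mathcal N(0,\Sigma)$.

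\paragraph{Step 1: the mean given $V$.}
We have $\E[S\mid V]=\frac1n\sum_j\Psi(\Sigma_{jj})$, where $\Psi(q)=\E F(\sqrt q\,g)$. In both cases $|\Psi(q)-\Psi(1)|\le C|q-1|$. In the Lipschitz case this follows from $|\sqrt q-1|\le|q-1|$. In the bounded case it follows from the total variation distance between $\mathcal N(0,q)$ and $\mathcal N(0,1)$.

The $\Sigma_{jj}$ are independent copies of $q=\sum_l\lambda_lg_l^2$. For $U=\Psi(q)-\Psi(1)$ and $|\theta|\le c/\beta$, symmetrization and the chi-square moment generating function give
\[
\E e^{\theta(U-\E U)}\le\E\cosh(2\theta U)\le\E\cosh(C\theta(q-1))\le e^{C\theta^2\alpha}.
\]
So $U$ has type $(\sqrt\alpha,\beta)$, and with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:col}
\big|\E[S\mid V]-\E S\big|\le C\big(\sqrt{\alpha u/n}+\beta u/n\big).
\end{equation}

\paragraph{Step 2: the structure of $\Sigma$.}
Define
\[
\nu=\sqrt n+\sqrt\alpha\,n+\beta u,\qquad \tau=1+\beta n+\beta u\le\nu.
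\]
We claim that with probability at least $1-4e^{-u}$ there is a matrix $0\preceq\Sigma_0\preceq\Sigma$ such that, with $\mathcal B=\{j:(\Sigma_0)_{jj}<1/8\}$,
\begin{equation}\label{eq:good}
\|\Sigma\|\le C\tau,\qquad\|\Sigma\|_F\le C\nu,\qquad n\|\Sigma_0\|\le C\nu^2,\qquad|\mathcal B|\le C\nu.
\end{equation}

The operator norm of $A$ and its Schatten $4$-norm $\|\Sigma\|_F^{1/2}$ are $\sqrt\beta$-Lipschitz in $V$. Also $\E\|A\|\le1+\sqrt{\beta n}$ by (G4), and $\E\|\Sigma\|_F^2=n(1+2\alpha)+n(n-1)\alpha$. Thus (G1) gives the first two bounds.

Form $A'$ from $A$ by setting to zero the rows with $\lambda_l>2\alpha$. These $\lambda_l$ sum to at most $1/2$. Hence $\Sigma'=A'^\top A'\preceq\Sigma$ satisfies $q_0:=\E\Sigma'_{jj}\ge1/2$. Let $h=1+\sqrt{2\alpha n}$, which is at least $\E\|A'\|$ by (G4). Obtain $\Sigma_0$ by capping the eigenvalues of $\Sigma'$ at $4h^2$. This gives the third bound.

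For the fourth, write $s_j(A')$ for the singular values of $A'$ and consider
\[
\Phi_1=\Big(\sum_j\big(s_j(A')-h\big)_+^2\Big)^{1/2},\qquad
\Phi_2=\Big(\sum_j\big(\sqrt{\Sigma'_{jj}}-\sqrt{q_0}\big)^2\Big)^{1/2}.
\]
These are the Frobenius distances from $A'$ to the matrices of norm at most $h$, and to the matrices whose columns have length $\sqrt{q_0}$. Both are therefore $\sqrt{2\alpha}$-Lipschitz in $V$. Moreover,
\[
\E\Phi_1^2\le n\Var\|A'\|\le2\alpha n,\qquad \E\Phi_2^2\le n\Var(\Sigma'_{11})/q_0\le4\alpha n.
\]
By (G1), $\Phi_1^2+\Phi_2^2\le C\alpha(n+u)\le C\nu$ with probability at least $1-2e^{-u}$.

If $j\in\mathcal B$, then $\Sigma'_{jj}<1/4$ or $(\Sigma'-\Sigma_0)_{jj}>1/8$. At most $C\Phi_2^2$ indices are of the first kind. Since $(x^2-4h^2)_+\le4(x-h)_+^2$ for $x\ge0$, we have $\tr(\Sigma'-\Sigma_0)\le4\Phi_1^2$. So at most $32\Phi_1^2$ indices are of the second kind. This proves \eqref{eq:good}.

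\paragraph{Step 3: one row.}
Fix $V$ satisfying \eqref{eq:good} and let $\xi\sim\mathcal N(0,\Sigma)$. We show that $\sum_jF(\xi_j)$ has type $(\nu,\tau)$. By Cauchy--Schwarz, we may treat the sums over $\mathcal B$ and its complement separately.

In the bounded case the sum over $\mathcal B$ lies in $[0,C\nu]$, and Hoeffding's lemma applies. In the Lipschitz case it is a function of a standard Gaussian vector with Lipschitz constant at most $\sqrt{|\mathcal B|\|\Sigma\|}\le C\nu$, and (G1) applies.

For $U=\sum_{j\notin\mathcal B}F(\xi_j)$, write $\xi=\xi^0+\Sigma_1^{1/2}g$, where $\Sigma_1=\Sigma-\Sigma_0$ and $\xi^0\sim\mathcal N(0,\Sigma_0)$ is independent of $g$. Put $\Phi(g)=\E[U\mid g]$. Then
\begin{equation}\label{eq:cond}
\E\big[e^{\theta(U-\Phi(g))}\mid g\big]\le e^{\theta^2n\|\Sigma_0\|}\le e^{C\theta^2\nu^2}.
\end{equation}
In the Lipschitz case this is (G1). In the bounded case, apply (G3) to $(\xi^0_j)_{j\notin\mathcal B}$ with $p=8\|\Sigma_0\|$, and then Hoeffding's lemma to each factor.

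Next, $\Phi(g)=\sum_{j\notin\mathcal B}F_j((\Sigma_1^{1/2}g)_j)$ with $F_j(x)=\E F(x+\xi_j^0)$. Each $F_j$ is even and smooth, and $|F_j'|,|F_j''|\le C$ because $\Var\xi_j^0\ge1/8$. Hence $\E\nabla\Phi=0$, and the Hessian $\mathcal H$ of $\Phi$ satisfies $-C\Sigma\preceq\mathcal H\preceq C\Sigma$ everywhere. Comparing diagonal entries in an eigenbasis of $\mathcal H$ gives $\|\mathcal H\|\le C\tau$ and $\|\mathcal H\|_F\le C\nu$.

Apply (G2) to $\theta\Phi$. Then, for fixed $g'$, apply it to the centered function $g\mapsto\frac\pi2\theta\langle\nabla\Phi(g),g'\rangle$. For $|\theta|\le c/\tau$ we obtain
\[
\E e^{\theta(\Phi-\E\Phi)}\le\E\exp\Big(\frac{\pi^2}4\theta\,g'^\top\mathcal H(g)g''\Big)
=\E\det\Big(\mathrm{Id}-\frac{\pi^4}{16}\theta^2\mathcal H(g)^2\Big)^{-1/2}\le e^{C\theta^2\nu^2}.
\]
Together with \eqref{eq:cond}, this shows that $U$ has type $(\nu,\tau)$.

\paragraph{Step 4: all rows and the quantizer.}
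Averaging over the $m$ rows, with conditional probability at least $1-2e^{-u}$ we have
\[
\big|S-\E[S\mid V]\big|\le\frac Cn\Big(\nu\sqrt{\frac um}+\frac{\tau u}m\Big)
=C\Big(\sqrt{\frac uk}+\sqrt{\frac{\alpha u}m}+\frac{\beta u^{3/2}}{n\sqrt m}+\frac uk+\frac{\beta u}m+\frac{\beta u^2}k\Big).
\]
The third term is the geometric mean of $\beta u/n$ and $\beta u^2/k$. Using $m\ge n$, $s\le C\mu$ and \eqref{eq:col}, we see that $|sS-\mu|$ is bounded by the right side of \eqref{eq:dev}.

Given $W,V$, the bits are independent. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\[
|D-sS|\le C\big(\sqrt{sSu/k}+u/k\big)\le C\big(\sqrt{\mu u/k}+|sS-\mu|+u/k\big).
\]
This proves \eqref{eq:dev}. The tail bound follows by taking $u=cI(\eps)$, and it is trivial when this number is below $1$. \qed

\subsection{Lower bound in Theorem \ref{thm:near}}

For a law $Q$ with a density with respect to $\Pp$, put $\chi(Q)=\E(dQ/d\Pp)^2$. Shifting a standard Gaussian vector by $z$ gives $\chi=e^{\|z\|^2}$. Lowering the variance of one coordinate to $1-\delta$, with $0\le\delta\le1/2$, gives $\chi=(1-\delta^2)^{-1/2}\le e^{\delta^2}$.

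Suppose $|\E_QD-\mu|\ge2x$, and let $\mathcal A=\{|D-\mu|\ge x\}$. By H\"older's inequality,
\begin{equation}\label{eq:tilt}
x\le\E_Q\big[|D-\mu|\,\mathcal I[\mathcal A]\big]\le\chi(Q)^{1/2}\,\|D-\mu\|_{L_4(\Pp)}\,\Pp(\mathcal A)^{1/4}.
\end{equation}
Since $I(\eps)\ge1$, the right side of \eqref{eq:dev} is at most $C\eps\mu u^2$. Hence $\|D-\mu\|_{L_4}\le C\eps\mu$. It therefore suffices to find $Q$ with
\[
|\E_QD-\mu|\ge2\eps\mu\qquad\text{and}\qquad\log\chi(Q)\le C_TI(\eps).
\]
We distinguish cases according to the term that attains $I(\eps)$.

\paragraph{Case 1: $I=\eps^2\mu k$.}
The disagreement probabilities satisfy $p_{ij}\le2/\pi$ and $\E p_{ij}^2\le\min(\sigma,1)^2\le C\mu^2$. Let $p_0=\E p_{ij}^2/\mu\le C\mu$. From $\min(p,p_0)\ge p-p^2/(4p_0)$ we get $\E\min(p_{ij},p_0)\ge3\mu/4$. Under $Q$, keep the law of $W,V$ and draw the disagreements independently with probabilities $p_{ij}-3\eps\min(p_{ij},p_0)$. The mean falls by at least $2\eps\mu$. Given $W,V$, each bit with $p_{ij}>0$ contributes to $\chi$ the factor
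\[
1+\frac{9\eps^2\min(p_{ij},p_0)^2}{p_{ij}(1-p_{ij})}\le1+C\eps^2\mu.
\]
Thus $\log\chi\le C\eps^2\mu k$. This construction works for every $\sigma$ and every $\eps\le1/3$.

\medskip
For the remaining cases assume $T\ge1$. Put $\eta=C_T\eps$ with $C_T$ large, and take $\eps$ small enough that $3\eta\le T^{-2}$. Since $\kappa_b(\ell Z)\ge e^{-\ell^2\sigma^2/2}$,
\begin{equation}\label{eq:freq}
\sum_{\ell\le T/\sigma}a_\ell\,\ell^2\sigma^2\,\kappa_b(\ell Z)\ge c_T\sigma^2\lfloor T/\sigma\rfloor\ge c_T\mu.
\end{equation}
Suppose we shift every $w_i$ by $x$ and every $v_j$ by $y$ along the leading singular vectors. Then $\log\chi=mx^2+ny^2$. Let $\Delta=(x^2+y^2+x^2y^2)/r$. By Lemma~\ref{lem:shift} applied to $\ell Z$, no term of \eqref{eq:mu} decreases. If $\eta\le\Delta\le3\eta$, the lemma and \eqref{eq:freq} show that the mean rises by at least $c_T\eta\mu\ge2\eps\mu$.

\paragraph{Case 2: $I=\eps rn$.}
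Take $x=0$ and $y^2=\eta r$. Then $\Delta=\eta$ and $\log\chi=\eta rn$.

\paragraph{Case 3: $I=\sqrt{\eps rk}$.}
Take $mx^2=ny^2=\sqrt{\eta rk}$, so that $x^2y^2=\eta r$. Since $\sqrt{\eps rk}\le\eps rn$, we have $x^2\le y^2\le r\sqrt{\eta\eps}\le\eta r$. Hence $\eta\le\Delta\le3\eta$ and $\log\chi=2\sqrt{\eta rk}$.

\paragraph{Case 4: $I=\eps^2\rho n$.}
If $\eta\rho>r/2$, the shift of Case 2 has $\log\chi\le2\eta^2\rho n$, as required. Otherwise $\delta_l=\eta\rho\lambda_l\le1/2$ for all $l$. Lower the variance of every $v_j$ in the $l$th singular direction to $1-\delta_l$. Then $\log\chi\le n\sum_l\delta_l^2=\eta^2\rho n$. Every $\kappa_b(\ell Z)$ in \eqref{eq:mu} increases. Since $\sum_l\lambda_l\delta_l=\eta$, for $\ell\le T/\sigma$ it is multiplied by
\[
\prod_l\Big(1-\frac{\ell^2s_l^2\delta_l}{1+\ell^2s_l^2}\Big)^{-1/2}\ge1+\frac{\ell^2\sigma^2\eta}{2(1+T^2)}.
\]
By \eqref{eq:freq}, the mean falls by at least $c_T\eta\mu\ge2\eps\mu$. \qed

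\section{Bounds on the Deviation for Distant Pairs}\label{app:far}

We prove Theorem~\ref{thm:far}. The variables $\mu_\infty-\psi(\|Zv\|)$ and $\mu_\infty-\psi(\|Z^\top w\|)$ lie in $[0,1]$ and have mean $\mu_\infty-\mu\le\kappa$. Their second moments are therefore at most $\kappa$.

\paragraph{Upper bound.}
We may assume $\eps\le1$. We claim that for $|\theta|\le1$ and $y=|\theta|m$,
\begin{equation}\label{eq:bennett}
\log\E e^{\theta k(D-\mu)}\le C\theta^2k+C\kappa ny^2e^y.
\end{equation}
Let $c_0$ be a small absolute constant. Lemma~\ref{lem:mgf} bounds the left side by $\theta^2k+\kappa n(e^y+y)$, which proves the claim for $y\ge c_0$.

Let $y<c_0$. By Hoeffding's lemma we may replace $kD$ by $\sum_{i,j}p_{ij}$, at an additive cost of $\theta^2k/8$. Decompose
\[
f(w^\top Zv)-\mu=h_1(w)+h_2(v)+h_{12}(w,v),
\]
where $h_1=\psi(\|Z^\top w\|)-\mu$ and $h_2=\psi(\|Zv\|)-\mu$. Then $|h_{12}|\le2$, and $h_{12}$ has mean zero in each argument. By H\"older's inequality it suffices to treat the three resulting sums with $3\theta$ in place of $\theta$.

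The variables $h_1,h_2$ are centered, are bounded by $1$, and have variance at most $\kappa$. Their sums contribute at most $C\kappa\theta^2(mn^2+nm^2)\le C\kappa ny^2$. For the last sum put $U(w)=\sum_jh_{12}(w,v_j)$, so that $|3\theta U|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Jensen's inequality give
\[
\E e^{3\theta\sum_iU(w_i)}\le\E_V\exp\big(9\theta^2m\,\E_wU^2\big)\le\E_w\E_V\exp\big(9\theta^2mU^2\big)\le e^{C\theta^2k}.
\]
The final step holds because, given $w$, the variable $U$ is a sum of $n$ independent bounded centered terms, and $\theta^2k\le c_0^2$. This proves \eqref{eq:bennett}.

Now take $y=c_1\min\{\eps m,\log(1+\eps/\kappa)\}$ with $c_1$ small. Then $ye^y\le e^{2y}-1\le2c_1\eps/\kappa$. Chernoff's method bounds each tail by
\[
\exp\big(-ny\,[\eps-Cy/m-C\kappa ye^y]\big)\le e^{-ny\eps/2}=e^{-c_1J(\eps)/2}.
\]

\paragraph{Lower bound.}
Since $\sigma\ge1$, Theorem~\ref{thm:mean} gives $\mu\ge\psi(1)/3$. For $x\ge1$ we have $J(x\eps)\ge xJ(\eps)\ge x$, so the upper bound gives $\|D-\mu\|_{L_4}\le C\eps$. Case 1 of Appendix~\ref{app:near} with relative error $\eps/\mu$, combined with \eqref{eq:tilt}, yields the lower bound $ce^{-C\eps^2k}$.

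For the second term of $J$, let $\mathcal S=\{v:\|Zv\|\le\psi(1)/6\}$. On $\mathcal S$ we have $\psi(\|Zv\|)\le\mu/2$. Also
\[
p:=\Pp(v\in\mathcal S)\ge\prod_l\Pp\Big(s_l|g|\le\frac{\psi(1)}{6\sqrt R}\Big)\ge c_R\prod_l\min(1,1/s_l)\ge c_R\kappa.
\]
Let $\eta=C_1\eps\le1/2$ with $C_1$ large. Under $Q$, each $v_j$ is independently drawn from the Gaussian law conditioned on $\mathcal S$ with probability $\eta$, and from the Gaussian law otherwise. Then $\E_QD\le\mu-\eta\mu/2$.

We next bound the variance under $Q$. Two disagreement indicators that share neither $w_i$ nor $v_j$ are independent. If they share $v_j$, their covariance is $\Var_Q\psi(\|Zv_j\|)\le\kappa+\eta$. If they share $w_i$, their mean given $w_i$ is within $\eta$ of $\psi(\|Z^\top w_i\|)$, so their covariance is at most $2\kappa+2\eta^2$. The hypotheses give $1/k\le\eps^2$, $\kappa/n\le\eps^2$ and $1/n\le\eps$. Thus
\[
\Var_QD\le\frac1k+\frac{C(\kappa+\eta)}n\le C\eta\eps.
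\]
By Chebyshev's inequality, the event $\mathcal A=\{D\le\mu-\eps\}$ has $Q(\mathcal A)\ge1/2$ when $C_1$ is large.

The density of one column under $Q$ takes the two values $1-\eta$ and $1-\eta+\eta/p$. Bounding relative entropy by its symmetrized version gives
\[
\mathrm{KL}(Q\,\|\,\Pp)\le n\eta\log(1+2\eta/p)\le C_R\,\eps n\log(1+\eps/\kappa).
\]
The inequality $Q(\mathcal A)\log(1/\Pp(\mathcal A))\le\mathrm{KL}(Q\,\|\,\Pp)+\log2$ now yields the lower bound $\frac14\exp(-C_R\eps n\log(1+\eps/\kappa))$. Since $J(\eps)\ge1$, the larger of the two lower bounds is at least $e^{-C_RJ(\eps)}$. \qed

\section{Lower Bound on the Code Length}\label{app:length}

We prove Theorem~\ref{thm:length}(ii). By padding with zeros, we may work with $d\times d$ matrices, where $d=\min(d_w,d_v)$. Note that $L$ is large when $\eps$ is small. Accuracy on an $r$-spread pair with $\psi(\sigma)=2\eps$ forces $0<D\le3\eps$, so $k\ge1/(3\eps)$.

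\paragraph{Step 1: a random database.}
Let $P_{\sigma,R}$ be the law of
\[
Z=\frac{\sigma}{d\sqrt R}\,GG'^\top,
\]
where $G,G'$ are independent $d\times R$ standard Gaussian matrices. The database consists of $0$ and $N'=\lfloor(N-1)/3\rfloor$ independent samples from each of $P_{1,2r}$, $P_{2,2r}$ and $P_{1,4r}$.

By (G4) and the assumption on $d$, the following holds with probability at least $1-1/N$. For any two samples, the concatenations $[G_1,G_2]/\sqrt d$ and $[G'_1,G'_2]/\sqrt d$ have all singular values in $[1-\eps/8,1+\eps/8]$. In that event, every difference of two members is a diagonal matrix of stable rank at least $2r$, multiplied on each side by such a near isometry. So the database is $r$-spread, and each sample has Frobenius norm within $\eps$ of its parameter $\sigma$. Therefore, with probability at least $1/3$, every sample satisfies
\begin{equation}\label{eq:ok}
|D(Z,0)-\psi(\sigma)|\le2\eps.
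\end{equation}
Fix a value of $(W,V)$ for which this probability is still at least $1/3$.

\paragraph{Step 2: nearby laws have nearly the same mean.}
Given $(b,t)$, the samples are independent. If one of the three laws violates \eqref{eq:ok} with probability above $3/N'$, then all samples satisfy \eqref{eq:ok} with probability at most $e^{-3}$. Hence, for a set of $(b,t)$ of probability at least $1/3-e^{-3}>1/4$, each law violates \eqref{eq:ok} with probability at most $3/N'$.

Fix one of the three pairs $(\sigma,R)$. Let $Q$ be any law of $(G,G')$ that does not depend on $(b,t)$ and has $\chi(Q)\le N^{1/3}$ relative to the standard Gaussian law. Write $\bar\mu(Q)$ for the mean of $D(Z,0)$ over $Q$, $b$ and $t$. The variable $\E_Q[D\mid b,t]$ is an average of $k$ independent $[0,1]$-valued variables. By Chebyshev's inequality it is within $k^{-1/2}$ of $\bar\mu(Q)$ with probability at least $3/4$. Choose $(b,t)$ with both properties. By Cauchy--Schwarz and $N\ge\eps^{-3}$,
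\begin{equation}\label{eq:stable}
|\bar\mu(Q)-\psi(\sigma)|\le2\eps+\sqrt{3N^{1/3}/N'}+k^{-1/2}\le C\eps+k^{-1/2}=:\eps'.
\end{equation}
Since $k\ge1/(3\eps)$, the number $\eps'$ is small when $\eps$ is small.

\paragraph{Step 3: many bits operate at unit scale.}
Let $\mathfrak m$ be the measure that puts mass $a_\ell/k$ at $\ell\|w_i\|\|v_j\|/d$ for each $i,j,\ell$. Its total mass is $\mu_\infty$. By \eqref{eq:f}, the mean under $P_{\sigma,R}$ is
\[
\int\big(1-\kappa_R(\sigma z)\big)\,\mathfrak m(dz).
\]
Applying \eqref{eq:stable} to $P_{1,2r}$ and $P_{2,2r}$ gives
\[
\int\big(\kappa_{2r}(z)-\kappa_{2r}(2z)\big)\,\mathfrak m(dz)\ge\psi(2)-\psi(1)-2\eps'\ge c.
\]
The integrand is at most $\min\{1,2z^2,1/z\}$. So there is an absolute constant $T\ge1$ with
\begin{equation}\label{eq:scale}
\mathfrak m([1/T,T])\ge c.
\end{equation}

\paragraph{Step 4: shrinking the data.}
Take $\sigma=1$ and $R=2r$. Given $G$, the map $G'\mapsto W^\top ZV$ is linear and has rank at most $q=\min(k,2rn)$. Define $Q$ by lowering the variance of $G'$ to $1-\eta$ on the orthogonal complement of the kernel of this map, where $\eta=\min\{1/2,\sqrt{L/(3q)}\}$. Then $\chi(Q)\le e^{q\eta^2}\le N^{1/3}$, and the law of $W^\top ZV$ is scaled by $\sqrt{1-\eta}$. By \eqref{eq:scale}, the mean falls by
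\[
\int\big(\kappa_{2r}(\sqrt{1-\eta}\,z)-\kappa_{2r}(z)\big)\,\mathfrak m(dz)\ge c\eta.
\]
By \eqref{eq:stable}, this is at most $2\eps'$. As $\eps'$ is small, we get $\sqrt{L/q}\le C\eps+Ck^{-1/2}$. Since $q\le k$ and $L$ is large, the last term can be absorbed on the left. Thus $q\ge cL/\eps^2$, which gives
\[
k\ge\frac{cL}{\eps^2},\qquad k\ge n^2\ge\frac{cL^2}{\eps^4r^2},\qquad \eps'\le C\eps.
\]

\paragraph{Step 5: changing the rank.}
We have
\[
\frac{\kappa_{2r}(z)}{\kappa_{4r}(z)}=\Big(1+\frac{z^4}{16r^2+8rz^2}\Big)^r.
\]
So $\kappa_{2r}-\kappa_{4r}$ is nonnegative everywhere and at least $c/r$ on $[1/T,T]$. By \eqref{eq:scale}, the means under $P_{1,2r}$ and $P_{1,4r}$ differ by at least $c/r$. By \eqref{eq:stable}, they differ by at most $C\eps$. Hence $r\ge c/\eps$.

\paragraph{Step 6: shifting the data.}
Again take $\sigma=1$ and $R=2r$. Let $u\le L/6$ be as large as possible subject to
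\[
\eta:=\frac{u^2}{kR}\le\frac1{72T^2}.
\]
Choose orthonormal bases $(e_l)$ and $(e'_l)$ of the column spaces of $W$ and $V$. With independent uniform signs, put
\[
\mathbf x=\sqrt{u/m}\sum_l\pm e_l,\qquad \mathbf y=\sqrt{u/n}\sum_l\pm e'_l.
\]
For each choice of signs, let $Q$ shift the first columns of $G$ and $G'$ by $\mathbf x$ and $\mathbf y$. Then $\chi(Q)\le e^{2u}\le N^{1/3}$.

Consider an atom $z=\ell\|w_i\|\|v_j\|/d>0$ of $\mathfrak m$. Its Fourier term is the one in Lemma~\ref{lem:shift}, for the matrix $(z/\sqrt R)\,\mathrm{Id}_R$ and the shifts
\[
x_i=\langle\mathbf x,w_i\rangle/\|w_i\|,\qquad y_j=\langle\mathbf y,v_j\rangle/\|v_j\|.
\]
In particular, no term of the mean decreases.

Over the signs, $\Xi=x_i^2y_j^2/R$ has mean $\eta$ and second moment at most $9\eta^2$. The Paley--Zygmund and Markov inequalities give $\eta/2\le\Xi\le72\eta$ with probability at least $1/36-1/72$. When this happens and $z\in[1/T,T]$, we have $z^2\Xi\le1$. Lemma~\ref{lem:shift} then shows that the term increases by at least $c\,z^2\Xi\,\kappa_R(z)\ge c\eta$.

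Averaging over the signs and using \eqref{eq:scale}, we find a choice of signs for which the mean rises by at least $c\eta$. By \eqref{eq:stable}, $\eta\le C\eps$. For small $\eps$ this forces $u=L/6$, and therefore $k\ge cL^2/(\eps r)$. Together with Step 4, this gives $k\ge cK$. \qed

\end{document}
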